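# Clustering with Worst-Case Links and Conditionally Independent Attributes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Links and attributes are usually combined on the premise that they are independent given the clusters. We ask what follows from this premise for two clusters when neither source has a generative model. The links form an arbitrary weighted graph. The attribute similarities form an arbitrary matrix, relabeled at random within each cluster.

From links alone, the ratio cut is NP-hard to approximate within any constant. Suppose that the similarities are nonnegative and nearly regular with small diagonal, and that at most a small constant fraction of each cluster's similarity leaves it. We show that a cut within an absolute constant factor of the hidden one can then be found in polynomial time. The failure probability is at most $s^{-10}$, where $s\ge2$ is the size of the smaller cluster. It follows that, given any two conditionally independent graphs, either one of them alone yields a constant-factor approximation, or spectral clustering on a hybrid metric nearly recovers the hidden clusters.

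For signed similarities of arbitrarily small strength $\gamma$, we obtain the factor $O(\sqrt{\log(2/\gamma)})$ for the normalized cut. Here $\gamma$ is the separation of mean similarities, discounted for cluster imbalance and degree heterogeneity. Both results cover attributes that by themselves predict the clusters no better than chance.

**Keywords:** Clustering, Relational Learning, Spectral Analysis, Approximation Algorithms

## 1. INTRODUCTION

Spectral clustering partitions a graph by relaxing a cut objective to an eigenvalue problem [28]. The objective itself is hard. The best known polynomial-time approximation factor for ratio cuts and normalized cuts is $O(\sqrt{\log n})$ [5], and a recent preprint shows that every constant factor is NP-hard for ratio cuts [27]. Relational data, however, come with attributes as well as links.

Neville, Adler and Jensen [26] proposed that a similarity metric built from both sources should find clusters that neither source reveals alone. Their premise was a latent cluster variable that drives links and attributes separately. In simulations, a weighted sum and a filter worked best, and success tracked the separation between mean intra-cluster and inter-cluster similarity. They left finite-sample guarantees open.

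Sharp guarantees have since been proved when the links follow a stochastic block model and the attributes a Gaussian mixture [13, 21]. In such models the links are random within each cluster, so the results do not say how much is due to the premise and how much to the model. The goal of this work is to keep the premise and discard the model. An adversary chooses the link graph, the hidden cut and the attribute similarities. The only randomness is the assignment of attribute records to objects within each cluster.

Specifically, we analyze two hybrid metrics, again a sum and a filter.

1. **The sum** applies when the attribute similarities are nonnegative, nearly regular, have small diagonal, and mostly stay within clusters. It gives an absolute constant factor for the ratio cut, for clusters of any sizes (Theorem 1). As a consequence, of any two conditionally independent graphs, at least one can be approximated within a constant factor (Corollary 1).
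2. **The filter** applies to signed similarities with any nonzero separation of means, and to normalized cuts. Its approximation factor is $O(\sqrt{\log(2/\gamma)})$, where the strength $\gamma$ also accounts for cluster balance and maximum degree (Theorem 2).

Under these conditions, both metrics also recover the clusters approximately, provided that no very small set of objects is nearly as good a cut as the hidden one.

## 2. SPECTRAL CLUSTERING AND HYBRID METRICS

**Links.** Let $G=(V,w)$ be a connected graph on $n$ objects with nonnegative weights. Objects have weights $\mu_u>0$ that sum to $n$, and $\kappa=\max_u\mu_u$. Write $w(\partial T)$ for the weight of the links leaving $T$, and set

$$\Phi(T)=\frac{w(\partial T)}{\mu(T)}+\frac{w(\partial T)}{\mu(\bar T)}.$$

For $\mu\equiv1$ this is the ratio cut, or uniform sparsest cut. For $\mu$ proportional to the degrees it is a constant multiple of the normalized cut.

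**Clusters.** The hidden clusters are $S_1=S$ and $S_2=\bar S$, of sizes $s_1,s_2$, with $s=\min(s_1,s_2)\ge2$. The cut $S$ need not be optimal. Its balance is $b=\mu(S)\mu(\bar S)/n^2$, so that $w(\partial S)=\Phi(S)\,bn$. The error of an estimate $\hat S$ is

$$\operatorname{err}(\hat S)=\frac{\mu(S\setminus\hat S)}{\mu(S)}+\frac{\mu(\hat S\setminus S)}{\mu(\bar S)},$$

or the same quantity for the complement of $\hat S$ if that is smaller.

**Attributes.** Let $Y_0$ be a fixed symmetric matrix. We observe $Y_{uv}=Y_0(\pi u,\pi v)$, where $\pi$ is a uniformly random permutation that preserves $S$. We call such a $Y$ *conditionally independent* of the links.

The definition covers every random matrix whose law, given $G$ and $S$, is invariant under these permutations, by conditioning on its orbit. For example, the attribute vectors may be i.i.d. within each cluster and independent of the links. The matrix $Y$ may then be computed from them by any rule that ignores the objects' names.

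**The NCut algorithm** [28] takes a nonnegative symmetric matrix $W$ with diagonal matrix of row sums $D$. It computes the second eigenvector of $(D-W)x=\lambda Dx$ and returns the threshold set of $x$ with the smallest normalized cut in $W$. We try all thresholds.

**Spreading the links.** Fix an integer $2\le r\le n/\kappa$. Let $\mathcal D$ be the compact convex set of pseudometrics of the form $d(u,v)=\|\xi_u-\xi_v\|^2$ with $\sum_{\{u,v\}}w_{uv}d(u,v)\le1$. Let $\mathcal P$ be the set of row-stochastic matrices with entries at most $1/r$. Define

$$\frac1{\Lambda_r}=\max_{d\in\mathcal D}\min_{P\in\mathcal P}\sum_{u,v}\mu_uP_{uv}d(u,v)=\min_{P\in\mathcal P}\max_{d\in\mathcal D}\sum_{u,v}\mu_uP_{uv}d(u,v).$$

The two sides agree by the minimax theorem, and both are semidefinite programs.¹ Let $P$ be a minimizer on the right. Let $d_S(u,v)$ be 1 if $S$ separates $u$ from $v$, and 0 otherwise. Since $d_S/w(\partial S)\in\mathcal D$,

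$$\sum_{u,v}\mu_uP_{uv}d_S(u,v)\le\frac{\Phi(S)}{\Lambda_r}\,bn.\tag{1}$$

Thus $P$ spreads each object over at least $r$ objects, and it rarely crosses any cut much sparser than $\Lambda_r$. Put $c_v=\sum_u\mu_uP_{uv}$.

**The metric *SpreadSum*** is defined for $\mu\equiv1$ as $W=K+Y$, where

$$K_{uu'}=\sum_{v:\,c_v\ge1}\frac{P_{uv}P_{u'v}}{c_v}+P_{uu'}\mathbf 1[c_{u'}<1]+P_{u'u}\mathbf 1[c_u<1].$$

The matrix $K$ is symmetric, with row sums in $[1,2]$ and entries at most $3/r$. By (1) and the triangle inequality,

$$K(\partial S)\le\frac{\Phi(S)}{\Lambda_r}\,bn.\tag{2}$$

We cluster *SpreadSum* with the NCut algorithm.

**The metric *SpreadFilter*** is $W=FYF$, where

$$F=F^+-\frac{\mu\mu^{T}}n,\qquad F^+_{uu'}=\sum_{v:\,c_v>0}\frac{\mu_uP_{uv}\,\mu_{u'}P_{u'v}}{c_v}.$$

Write $\|W\|_{\infty\to1}=\max z^TWz'$ over $z,z'\in[-1,1]^n$. Alon and Naor [2] give a deterministic polynomial-time algorithm that finds sign vectors with $z^TWz'\ge c_0\|W\|_{\infty\to1}$, for an absolute constant $c_0\in(0,1]$. We cluster *SpreadFilter* by returning $\hat S=\{u:(Wz)_u>0\}$.

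**The step *Improve*** [3] turns an estimate into a good cut. Given $\hat S$, put

$$\nu(T)=\mu(T\cap\hat S)-\frac{\mu(T)\mu(\hat S)}n=\frac{\mu(T)\mu(\bar T)}n\left[\frac{\mu(T\cap\hat S)}{\mu(T)}-\frac{\mu(\bar T\cap\hat S)}{\mu(\bar T)}\right].$$

Since $\nu$ is additive in $T$, minimum cut computations find the set that minimizes $w(\partial T)/\nu(T)$ subject to $\nu(T)>0$. The bracket is always at most 1, and it equals $1-\operatorname{err}(\hat S)$ at $T=S$ or at $T=\bar S$. If $\operatorname{err}(\hat S)<1$, the output therefore satisfies

$$\Phi(T)\le\frac{\Phi(S)}{1-\operatorname{err}(\hat S)}.\tag{3}$$

¹ As is customary, we treat semidefinite programs, eigenvectors and Gaussian samples as exact. The letters $C,c,C_1,\dots$ denote positive absolute constants.

## 3. ALGORITHM ANALYSIS

We first record what the links provide alone. Let $\phi_r$ be the minimum of $w(\partial U)/\mu(U)$ over sets with $1\le|U|<r$.

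**Lemma 1.** *Let $2\le r\le n/\kappa$.*

*(a) From the links alone, a set $T$ with $\Phi(T)\le C\sqrt{\log r}\,\Lambda_r$ can be found in polynomial time, with failure probability at most $e^{-n}$.*

*(b) $\Lambda_r\ge\phi_r/(C\log r)$.*

So either the links already give a cut comparable to $S$, or $\Phi(S)$ is much smaller than $\Lambda_r$. In the second case the links need not identify $S$, but together with the attributes they do.

For a nonnegative matrix $Y$, write $\Phi_Y(S)=Y(\partial S)(1/s_1+1/s_2)$.

**Theorem 1.** *There are absolute constants $r_0,C_1,C_2$ with the following property. Let $\mu\equiv1$ and $n\ge r_0$, and let $G$ and $S$ be arbitrary. Let $Y$ be conditionally independent of the links and nonnegative, with row sums in $[1,2]$ and diagonal entries at most $1/8$. Put $\theta=\Phi(S)/\Lambda_{r_0}+\Phi_Y(S)$. Each statement below holds with probability at least $1-s^{-10}$.*

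*(a) If $\theta\le1/(2C_1)$, the NCut algorithm applied to SpreadSum with $r=r_0$ returns $\hat S$ with $\operatorname{err}(\hat S)\le C_1\theta$.*

*(b) If $\Phi_Y(S)\le1/(4C_1)$, a polynomial-time algorithm returns $T$ with $\Phi(T)\le C_2\Phi(S)$.*

We sketch the idea here and give all proofs in Appendix A. A set that is nearly closed under $K$ can be reconstructed from a sparse sample of its elements, so there are few essentially different such sets. Each is very unlikely to be nearly closed under $Y$ as well. Hence $K+Y$ expands inside each cluster, even if neither summand does, and its second eigenvector is nearly piecewise constant.

When the second source is itself an arbitrary graph, we can apply the same preprocessing to it. No assumption on its quality is then needed.

**Corollary 1.** *Let $\mu\equiv1$, $n\ge r_0$ and $0<\delta\le1/2$. Let $G_1,G_2$ be any connected weighted graphs on $V$, with $G_2$ relabeled uniformly at random within $S$ and within $\bar S$. Write $\Phi_1,\Phi_2$ for their ratio cuts. With probability at least $1-s^{-10}$, at least one of the following holds.*

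*(i) For some $i$, Lemma 1(a) applied to $G_i$ alone gives $T$ with $\Phi_i(T)\le(C/\delta)\Phi_i(S)$.*

*(ii) The NCut algorithm applied to $K(G_1)+K(G_2)$ returns $\hat S$ with $\operatorname{err}(\hat S)\le\delta$, and Improve gives cuts with $\Phi_i(T_i)\le\Phi_i(S)/(1-\delta)$ in both graphs.*

*If $\Phi_i(S)\le c\,\delta\,\phi_{r_0}(G_i)$ for both $i$, then (ii) holds with this probability.*

The last condition compares $S$ only with sets of bounded size. It assumes nothing about expansion at larger scales.

We now allow weak and signed similarities. Let $y_{ij}$ be the mean of $Y_{uv}$ over distinct objects $u\in S_i$ and $v\in S_j$. The *mean separation* is $\Delta=y_{11}+y_{22}-2y_{12}$. Both $\Delta$ and the spectral norm $\|Y\|$ are unaffected by $\pi$.

**Theorem 2.** *Let $G$, $\mu$ and $S$ be arbitrary. Let $Y\ne0$ be conditionally independent of the links, with zero diagonal. Suppose that $\gamma\in(0,1]$ satisfies*

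$$\gamma\le\frac{b^2}{\kappa^2}\cdot\frac{n|\Delta|}{\|Y\|}.$$

*(a) A polynomial-time algorithm that does not know $\gamma$ returns $T$ with $\Phi(T)\le C\sqrt{\log(2/\gamma)}\,\Phi(S)$, with probability at least $1-Ce^{-\sqrt n}$.*

*(b) Let $0<\delta\le1/2$ and $(C/(\delta\gamma))^6\le r\le n/\kappa$. Suppose that $\Phi(S)\le\delta\Lambda_r/4$, which holds if $\Phi(S)\le c\,\delta\phi_r/\log r$. Then SpreadFilter returns $\hat S$ with $\operatorname{err}(\hat S)\le\delta$, with probability at least $1-2\exp(-c(\delta\gamma)^4n)$.*

Here the filter $F$ nearly preserves the hidden cut, but its trace is only $O(\kappa n/r)$. The attributes therefore have to be tested against few vectors, and a union bound shows that $FYF$ is close to a rank-one matrix determined by $S$.

## 4. SYNTHETIC DATA MODELS

### 4.1 Sources That Are Useless Alone

Suppose that both clusters have even size, and let $Y$ be a uniformly random perfect matching that pairs objects within clusters. Then $\Phi_Y(S)=0$, and Theorem 1 gives a constant-factor approximation on every link graph. Yet if $S$ is a random bisection, then given $Y$ it is a random union of half the pairs. No estimator based on $Y$ alone beats chance.

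Now let $G$ be a cycle divided into arcs of length $L$, and let $S$ be a random union of half the arcs. The links are independent of $S$, so they too are useless alone when $n/L\to\infty$. But $\Phi(S)\le4/L$ and $\phi_{r_0}\ge2/r_0$. For $L$ above an absolute constant, the two sources together give error $O(1/L)$.

### 4.2 Many Weak Attributes

Take $k\le n$ attributes with values $\pm1$, independent given the clusters, as in the simulations of [26]. Attribute $j$ has mean $\epsilon_j$ in $S$ and $-\epsilon_j$ in $\bar S$, where the $\epsilon_j$ and their signs are unknown. Fix $m=\sum_j\epsilon_j^2>0$. For $u\ne v$, let $Y_{uv}$ be the inner product of the two attribute vectors. This is an affine function of the *AttrOnly* metric of [26].

Suppose that $b$ is bounded below and $\kappa$ above. Chebyshev's inequality and the standard norm bound for matrices with independent bounded entries give $\Delta=4m+o(1)$ and $\|Y\|=O((1+m)n)$, with high probability. Theorem 2 then gives the factor $O(\sqrt{\log(2+1/m)})$.

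The same calculation applies to Gaussian attributes with unit variance. There, with $k=n$ and $m<1$, the attributes alone cannot beat chance [13, 21].

### 4.3 Limits

Conditional independence cannot be dropped from Corollary 1, since taking $G_2=G_1$ would give a constant factor for the ratio cut. Nor can the constant factor always be obtained in both graphs, since a complete graph $G_2$ carries no information. Either strengthening would contradict [27] unless NP has randomized polynomial-time algorithms.

The dependence on $\gamma$ in Theorem 2 meets a familiar barrier. Let $\mu\equiv1$, let $S$ be a bisection, and let $x$ consist of independent fair signs. Then $Y=xx^T-I$ admits $\gamma=\Omega(1/n)$ with constant probability. A factor $o(\sqrt{\log(1/\gamma)})$ would therefore improve on [5] against bisections, with no attributes at all.

## 5. DISCUSSION

Conditional independence of two views is the assumption behind co-training [8], where it is used together with labeled examples or an initial weak predictor. Our results need neither. Guarantees for unsupervised clustering with attributes have mostly assumed block models for the links [7, 13, 21]. Those results give sharp thresholds or rates, which ours do not.

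The closest work on worst-case links is of two kinds. Makarychev, Makarychev and Vijayaraghavan [22, 23] approximate balanced cuts when the links inside clusters are arbitrary and those across the cut are random. In [23] the crossing links are permutation invariant, and the guarantee has an additive term $n\,\mathrm{polylog}\,n$. In our model all links are arbitrary, a second source is observed, and there is no additive term.

The other kind supplies a noisy label for each object, either for Max-Cut and related problems [12, 18] or for graphs whose clusters are already expanders [17]. A noisy label is the case $k=1$ of Section 4.2. The difficulty addressed here is that conditionally independent attributes need not yield any such label.

Our proofs borrow several ideas:

- The program defining $\Lambda_r$ is a semidefinite form of spreading metrics [15].
- Manurangsi and Trevisan [24] used the fact that the rounding of [5] improves when balls contain few points. Arora, Ge and Sinop [4] exploited small-set expansion through flows.
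- Lemma 2 below is a local version, in the sense of [1], of the embedding theorem of Chang, Naor and Ren [10]. Its proof uses Gaussian maxima over balls [5, 6], local representatives [10], random orders [9, 16] and telescoping growth ratios [20].
- Random relabeling is known to speed up the mixing of Markov chains under restrictions on their degrees or transition probabilities [11, 14]. Lemma 3 is a statement of this kind for two clusters and dense weighted matrices.
- The use of Grothendieck's inequality for clustering follows [19].

## 6. CONCLUSIONS AND FUTURE WORK

For two clusters, conditional independence together with a condition on mean similarities is enough to make links and attributes complement each other. Neither source needs a generative model. The two kinds of metric that performed best in [26], a sum and a filter, both have worst-case guarantees once the links have been spread.

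Our constants are large, and both metrics require a semidefinite program, so we make no claim about practical performance. Theorem 1 is limited to uniform object weights and strong separation. Theorem 2 weakens for very unbalanced clusters and very uneven degrees. We do not know whether a single metric handles weak similarities and very small clusters at once. Extending the analysis to many clusters is also open.

## APPENDIX

## A. PROOFS OF THE THEOREMS

### A.1 The Links

Let $d$ be a pseudometric on $V$ with closed balls $B(u,t)$, and let $r\ge2$. Let $R:V\to[0,\infty)$ be 1-Lipschitz, with $|B(u,t)|\le r$ whenever $t<R_u$. Scales $\tau$ are integer powers of two. Let $\chi_\tau(u)$ be the length of $[0,R_u]\cap[8\tau,9\tau]$. Then

$$\sum_\tau|\chi_\tau(u)-\chi_\tau(v)|\le d(u,v),\qquad\sum_{\tau:\,\chi_\tau(u)>0}\log\frac{|B(u,8\tau)|}{|B(u,\tau)|}\le3\log r.\tag{4}$$

The first bound holds because the intervals $[8\tau,9\tau]$ are disjoint. The second sum telescopes, and the same bound holds with radii $4\tau$ and $\tau/2$.

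**Lemma 2.** *If $d(u,v)=\|\xi_u-\xi_v\|^2$, then one can sample in polynomial time a function $f:V\to\mathbb R$ such that, for all $u,v$,*

$$E|f(u)-f(v)|\le C\sqrt{\log r}\;d(u,v),\qquad\Pr\left[|f(u)-f(v)|\ge\frac{\min(d(u,v),R_u)}{800}\right]\ge\frac1{128}.$$

PROOF. For each ordered pair with $\min(d(u,v),R_u)>0$, take the largest scale $\tau\le\min(d(u,v),R_u)/100$. We use only these at most $n^2$ scales.

Independently at each scale, draw a random order of $V$, a standard Gaussian vector $\zeta$, a standard Gaussian number $\omega$, and a uniform phase $\psi\in[0,2\pi]$. Let $q(z)$ be the first point of $B(z,4\tau)$ in the order. Define

$$M_u(t)=\max_{z\in B(u,t)}\langle\zeta,\xi_{q(z)}\rangle,\qquad H(u)=\frac1\tau\int_0^\tau M_u(t)\,dt,$$

$$f_\tau(u)=\chi_\tau(u)\cos\left(\frac{\omega H(u)}{\sqrt\tau}+\psi\right),\qquad f=\sum_\tau f_\tau.$$

Fix $u,v$ and put $\ell=d(u,v)$. The differences $X_\tau=f_\tau(u)-f_\tau(v)$ are independent and symmetric. Averaging over $\psi$ and $\omega$ gives

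$$EX_\tau^2=\tfrac12(\chi_\tau(u)-\chi_\tau(v))^2+\chi_\tau(u)\chi_\tau(v)\,E\left[1-e^{-(H(u)-H(v))^2/(2\tau)}\right].\tag{5}$$

*Upper bound.* By (4), the first terms of (5) sum to at most $\ell^2/2$. The second terms with $\tau<\ell$ sum to $O(\ell^2)$.

Let $\tau\ge\ell$. The triangle inequality gives $M_v(t)\le M_u(t+\ell)$, so

$$H(v)-H(u)\le\frac1\tau\left(\int_\tau^{\tau+\ell}M_u-\int_0^\ell M_u\right)\le\frac\ell\tau\big(M_u(2\tau)-M_u(0)\big).$$

The same holds with $u$ and $v$ exchanged. Writing $Q=q(B(u,3\tau))$, we obtain

$$|H(u)-H(v)|\le\frac\ell\tau\max_{z,z'\in Q}\langle\zeta,\xi_z-\xi_{z'}\rangle.$$

Since $Q\subseteq B(u,7\tau)$, each of these Gaussians has variance at most $14\tau$. Given the order, the second moment of their maximum is at most $C\tau\log|Q|$.

For $z\in B(u,3\tau)$, the ball $B(z,4\tau)$ contains $B(u,\tau)$. So every point of $Q$ comes no later than the first point of $B(u,\tau)$. With $n_1=|B(u,\tau)|$ and $n_7=|B(u,7\tau)|$, this gives

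$$E|Q|\le1+\frac{n_7-n_1}{n_1+1}\le\frac{n_7}{n_1}.$$

By Jensen's inequality, the second term of (5) is at most $C\ell^2\log(n_7/n_1)$. It vanishes unless $\chi_\tau(u)>0$. Summing with (4) gives $E(f(u)-f(v))^2\le C\ell^2\log r$.

*Lower bound.* Take the scale chosen for $(u,v)$, so that $\chi_\tau(u)=\tau$ and $\ell\ge100\tau$. Every vector appearing in $H(u)$ is within Euclidean distance $\sqrt{5\tau}$ of $\xi_u$, and likewise for $v$. Moving $\zeta$ in the unit direction $(\xi_u-\xi_v)/\sqrt\ell$ therefore increases $H(u)-H(v)$ at rate at least $\sqrt\ell-2\sqrt{5\tau}\ge5\sqrt\tau$.

Given everything else, the event $|H(u)-H(v)|\le\sqrt\tau$ thus confines one standard Gaussian to an interval of length $2/5$. Its probability is at most $1/6$. The expectation in (5) is then at least $\frac56(1-e^{-1/2})>0.3$. Whether or not $\chi_\tau(v)\le\tau/2$, we get $EX_\tau^2\ge\tau^2/8$.

Since $|X_\tau|\le2\tau$, it follows that $\Pr[|X_\tau|\ge\tau/4]\ge1/64$. The sum over the other scales is independent and symmetric, so with probability at least $1/2$ it does not decrease the absolute value. Finally, $\tau>\min(\ell,R_u)/200$. □

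PROOF OF LEMMA 1. Let $d\in\mathcal D$ be a maximizer. Order the objects by distance from $u$, including $u$ itself. Let $\rho_u$ be the mean of the first $r$ distances, and let $R_u\ge\rho_u$ be the $r$-th. Then $\sum_u\mu_u\rho_u=1/\Lambda_r$. The function $R$ is 1-Lipschitz, and $|B(u,t)|<r$ for $t<R_u$.

(a) The $r$ smallest values of $\min(d(u,\cdot),R_u)$ have mean $\rho_u$, and $\mu_v/n\le1/r$ for all $v$. Hence

$$\Gamma:=\frac1n\sum_{u,v}\mu_u\mu_v\min(d(u,v),R_u)\ge\frac1{\Lambda_r}.$$

Draw $f$ from Lemma 2. With probability at least $1/256$, the pairs that satisfy its lower bound contribute at least $\Gamma/256$ to this sum. With probability at least $1-1/512$, Markov's inequality gives $\sum_{\{u,v\}}w_{uv}|f(u)-f(v)|\le C\sqrt{\log r}$. When both events occur, integration over thresholds shows that some threshold set $T$ has

$$\Phi(T)\le\frac{\sum_{\{u,v\}}w_{uv}|f(u)-f(v)|}{\frac1{2n}\sum_{u,v}\mu_u\mu_v|f(u)-f(v)|}\le C\sqrt{\log r}\,\Lambda_r.$$

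Repeat $512n$ times and keep the best set.

(b) At every scale draw a random order and a uniform radius $t\in[\tau,2\tau]$. Group the objects $u$ into cells according to the first point of $B(u,t)$. A cell that contains an object $u$ with $\chi_\tau(u)>0$ lies in $B(u,4\tau)$, so it has fewer than $r$ objects. For each cell $A$, integrating over the threshold sets of $f=\chi_\tau\mathbf 1_A$ gives

$$\phi_r\sum_u\mu_uf(u)\le\sum_{\{u,v\}}w_{uv}|f(u)-f(v)|.$$

Sum over cells and scales. Since $\sum_\tau\chi_\tau(u)\ge R_u/18$, the left side is at least $\phi_r/(18\Lambda_r)$.

On the right, a pair at distance $\ell$ contributes at most $|\chi_\tau(u)-\chi_\tau(v)|$ at scale $\tau$, plus $2\chi_\tau(u)$ if it is separated. Scales $\tau<2\ell$ add at most $8\ell$ through separation. For $\tau\ge2\ell$, the pair stays together if the first point of $B(u,t+\ell)$ lies in $B(u,t-\ell)$. It is therefore separated with probability at most

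$$\frac1\tau\int_\tau^{2\tau}\log\frac{|B(u,t+\ell)|}{|B(u,t-\ell)|}\,dt\le\frac{2\ell}\tau\log\frac{|B(u,4\tau)|}{|B(u,\tau/2)|}.$$

By (4), its expected total contribution is at most $(9+12\log r)\ell$. Since $d\in\mathcal D$, we conclude that $\phi_r/(18\Lambda_r)\le9+12\log r$. □

We will also use the factor $O(\sqrt{\log n})$ of [5] for general $\mu$. It follows from the argument of part (a). Maximize $\sum\mu_u\mu_vd(u,v)$ over $\mathcal D$, and apply Lemma 2 with $r=n$ and $R$ equal to the diameter.

### A.2 The Sum Metric

Call a set $U$ *light* if $|U\cap S_i|\le s_i/2$ for $i=1,2$. Write $K(u,U)=\sum_{v\in U}K_{uv}$.

**Lemma 3.** *There are absolute constants $a$ and $r_0$ with the following property. Let $K$ be a fixed nonnegative symmetric matrix with row sums in $[1,2]$ and entries at most $3/r_0$. Let $Y$ be as in Theorem 1. With probability at least $1-s^{-10}$, every light set satisfies $(K+Y)(\partial U)\ge a^2|U|$.*

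PROOF. Put $\beta=1/48$ and $a=\beta/1212$. We choose a small constant $p$ below, and then a large constant $r=r_0$.

*Step 1: reduction.* Suppose that a light set violates the claim. If its intersection with one cluster is less than an $a$-fraction of it, delete that intersection. Each deleted object changes the boundary by at most 4.

We obtain a light set $U$ with part sizes $m_i=|U\cap S_i|$ and total size $m$. If $m_*$ denotes the smallest nonzero $m_i$, then

$$m_*\ge am,\qquad(K+Y)(\partial U)\le6am_*.\tag{6}$$

The sum of $K$ over $U\times U$ is at least $3m/4$ and at most $3m^2/r$. Hence $m\ge r/4$ and $m_*\ge ar/4$.

Fix such part sizes, and put $\mathcal H=\sum_{i:\,m_i>0}m_i\log(s_i/m_i)$. Each logarithm is at least $\log2$.

*Step 2: there are few candidates.* Let $k_u$ be the row sums of $K$. Form $J$ by keeping each element of $U$ independently with probability $p$, and set

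$$\hat U(J)=\{u:K(u,J)\ge pk_u/2\}.$$

We bound the expected size of $\hat U(J)\triangle U$ in three parts.

- An object $u\notin U$ is included with probability at most $2K(u,U)$, by Markov's inequality. These objects contribute at most $12am_*$.
- At most $24am_*$ objects of $U$ have $K(u,\bar U)>1/4$.
- For any other $u\in U$, the variable $K(u,J)/p$ has mean at least $k_u/2+1/4$ and variance at most $6/(rp)$. So $u$ is omitted with probability at most $96/(rp)$. These objects contribute at most $am_*$ once $rp\ge96/a^2$.

By Markov's inequality, some $J$ has $|\hat U(J)\triangle U|\le150am_*$ and $|J\cap S_i|\le4pm_i$ for both $i$. The number of subsets of $V$ that meet these size bounds is at most

$$\prod_{i:\,m_i>0}\left(\frac{es_i}{4pm_i}\right)^{4pm_i}\le e^{\beta\mathcal H/8},$$

provided that $p$ is a small enough absolute constant.

For each such $J$, choose a set $A$ with part sizes $m_1,m_2$ and $|A\triangle\hat U(J)|\le150am_*$, if one exists. This family of candidates does not depend on $\pi$. If some $U$ satisfies (6), then some candidate has $|A\triangle U|\le300am_*$, and therefore

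$$Y(\partial A)\le606am_*=\beta m_*/2.\tag{7}$$

*Step 3: each candidate is unlikely to satisfy (7).* The set $Z=\pi(A)$ is uniform among the sets with its part sizes, and $Y(\partial A)=Y_0(\partial Z)$. Choose $i$ with $m_i\log(s_i/m_i)\ge\mathcal H/2$. Put $j=\lceil\beta m_i\rceil$, which is at most $2\beta m_i$ for large $r$.

Let $Z''$ be a uniform $j$-subset of $Z\cap S_i$, and let $Z'=Z\setminus Z''$. Define

$$N=\{u\in S_i\setminus Z':Y_0(u,Z')\ge1/2\}.$$

Let $\mathcal G$ be the event that $|N|\le2j$ and $|Z''\cap N|\ge j/2$.

Fix $Z$ with $Y_0(\partial Z)\le\beta m_i/2$. At most $\beta m_i$ objects of $N$ lie outside $Z$, so $|N|\le2j$. Each $u\in Z''\setminus N$ satisfies

$$Y_0(u,\bar Z)+Y_0(u,Z''\setminus\{u\})>1-\tfrac18-\tfrac12=\tfrac38.$$

Summed over $u\in Z''$, the left side has expectation at most $\beta j/2+2j^2/m_i\le4.5\beta j$. Hence $E|Z''\setminus N|\le12\beta j=j/4$, and $\mathcal G$ has conditional probability at least $1/2$.

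On the other hand, $N$ is determined by $Z'$. Given only $Z'$, the set $Z''$ is a uniform $j$-subset of $S_i\setminus Z'$, which has at least $s_i/2$ elements. Therefore

$$\Pr[\mathcal G]\le2^j\left(\frac{4j}{s_i}\right)^{j/2}\le\left(\frac{m_i}{s_i}\right)^{j/2}\le e^{-\beta\mathcal H/4}.$$

So (7) has probability at most $2e^{-\beta\mathcal H/4}$.

*Step 4: union bound.* Summing over candidates and part sizes, the failure probability is at most $2[(1+\Sigma_1)(1+\Sigma_2)-1]$, where

$$\Sigma_i=\sum_{ar/4\le m\le s_i/2}(m/s_i)^{\beta m/8}.$$

This sum is empty unless $s_i\ge ar/2$. Its terms with $m\le\sqrt{s_i}$ are at most $s_i^{-\beta m/16}$, and the others are at most $2^{-\beta\sqrt{s_i}/8}$. For a large absolute constant $r$, we get $\Sigma_i\le s_i^{-13}$. The total is at most $6s^{-13}\le s^{-10}$. □

PROOF OF THEOREM 1. (a) Assume the conclusion of Lemma 3. The matrix $W=K+Y$ has row sums $D_u\in[2,4]$, and $W(\partial S)\le\theta bn$ by (2). For nonconstant $x$, put

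$$\mathcal E(x)=\sum_{\{u,v\}}W_{uv}(x_u-x_v)^2,\qquad\mathcal R(x)=\frac{\mathcal E(x)}{\min_t\sum_uD_u(x_u-t)^2}.$$

The second eigenvector minimizes $\mathcal R$, and $\mathcal R(\mathbf 1_U)$ is the normalized cut of $U$ in $W$. In particular, $\mathcal R(\mathbf 1_S)\le\theta$.

If $f\ge0$ has light support, integration over thresholds and the Cauchy–Schwarz inequality give

$$a^2\|f\|^2\le\sum_{\{u,v\}}W_{uv}|f_u^2-f_v^2|\le\sqrt{8\mathcal E(f)}\,\|f\|.$$

Apply this to positive and negative parts. With $c_1=a^4/8$, we get $\mathcal E(f)\ge c_1\|f\|^2$ whenever $f$ has median zero on each cluster.

Now suppose that $\mathcal R(x)\le\theta'$, where $\theta\le\theta'\le c_1/32$. On each cluster, let $y$ equal a median of $x$, chosen among the values of $x$. Let $\sigma\ge0$ be the difference between the two values of $y$. Then $y$ has squared distance $bn\sigma^2$ from the constant vectors, so

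$$\mathcal E(y)\le\theta'bn\sigma^2,\qquad\mathcal E(x)\le8\theta'\left(bn\sigma^2+\|x-y\|^2\right).$$

Since $c_1\|x-y\|^2\le2\mathcal E(x)+2\mathcal E(y)$, it follows that

$$\|x-y\|^2\le C_3\theta'bn\sigma^2,\qquad C_3=36/c_1.\tag{8}$$

In particular $\sigma>0$, because $x$ is not constant.

Apply (8) to the second eigenvector with $\theta'=\theta$. Thresholding midway between the two medians misplaces at most $4C_3\theta bn$ objects. This is at most $s/2$ when $C_1$ is large, since $bn\le s$. That threshold set therefore has normalized cut at most $(1+16C_3)\theta\le17C_3\theta$.

The returned set $\hat S$ is at least as good. Apply (8) again, now to $x=\mathbf 1_{\hat S}$, for which $\sigma=1$. It shows that $\hat S$ differs from $S$ or from $\bar S$ in at most $17C_3^2\theta s$ objects. This proves (a) for a large enough $C_1$.

(b) Return the better of the cut from Lemma 1(a) and the result of *Improve* on $\hat S$. If $\Phi(S)\ge\Lambda_{r_0}/(4C_1)$, the first is within a constant factor of $\Phi(S)$. Its failure probability is $e^{-n}\le s^{-10}$, as $r_0$ is large. Otherwise $\theta\le1/(2C_1)$, and part (a) with (3) gives the factor 2. □

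PROOF OF COROLLARY 1. Compute $Y=K(G_2)$ after a uniformly random renaming of all objects, and then undo the renaming. This makes $Y$ conditionally independent of $G_1$, however the solver breaks ties. Its diagonal entries are at most $3/r_0\le1/8$.

Put $\theta_i=\Phi_i(S)/\Lambda_{r_0}(G_i)$, which does not depend on the relabeling. By (2), $\Phi_Y(S)\le\theta_2$. If some $\theta_i$ exceeds $\delta/(2C_1)$, Lemma 1(a) gives (i). Otherwise Theorem 1(a) and (3) give (ii). The final statement follows from Lemma 1(b). □

### A.3 The Filter Metric

The matrix $F^+$ is symmetric and nonnegative, with row sums $\mu_u$. Hence $F\mathbf 1=0$, and $|(Fz)_u|\le2\kappa$ for $z\in[-1,1]^n$. The Cauchy–Schwarz inequality gives $z^TF^+z\ge(\mu^Tz)^2/n$, so $F$ is positive semidefinite. Also

$$\operatorname{tr}F\le\sum_v\max_u\mu_uP_{uv}\le\kappa n/r.$$

Put $g=F\mathbf 1_S$.

**Lemma 4.** *Let $Y$ be as in Theorem 2. If $0<t\le1$ and $r\ge(4/t)^6$, then with probability at least $1-2e^{-t^4n/4096}$,*

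$$\|FYF-\Delta gg^T\|_{\infty\to1}\le72\,t\kappa^2n\|Y\|.$$

PROOF. Scale so that $\|Y\|=1$. Fix $x,x'\in[-1,1]^n$ and let $f(\pi)=x^TYx'$. If two permutations differ at $k$ objects, their values of $f$ differ by at most $4\sqrt{nk}\le8k/t+tn/2$. With Hamming distance, the function

$$\tilde f(\pi)=\min_{\pi'}\left[f(\pi')+\frac8t\operatorname{dist}(\pi,\pi')\right]$$

is therefore $(8/t)$-Lipschitz and satisfies $0\le f-\tilde f\le tn/2$.

Following [25], reveal the values of $\pi$ one at a time. Any two choices of the next value can be coupled by a transposition within a cluster. So the martingale differences of $\tilde f$ are at most $16/t$, and Azuma's inequality gives

$$\Pr[|f-Ef|>tn]\le2e^{-t^4n/2048}.\tag{9}$$

Let $\mathcal X=\{Fz/(2\kappa):z\in[-1,1]^n\}$, a subset of $[-1,1]^n$. The matrix $F/(2\kappa)$ has $k\le n/(2rt)$ eigenvalues above $t$, and $\mathcal X$ lies within $t\sqrt n$ of the span of their eigenvectors.

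Take a maximal $4t\sqrt n$-separated subset of $\mathcal X$. Its projection onto that span is $2t\sqrt n$-separated and lies in a ball of radius $\sqrt n$. It thus has at most $(1+1/t)^k\le e^{n/(2rt^2)}$ points. Apply (9) to all pairs of these points, and use $\|Y-EY\|\le2$. With the stated probability,

$$|x^T(Y-EY)x'|\le17tn\qquad\text{for all }x,x'\in\mathcal X.$$

Off the diagonal, $EY$ equals $y_{ij}$ on $S_i\times S_j$, and $|y_{ii}|\le1/(s_i-1)$. The coordinates of each vector in $\mathcal X$ sum to zero, so

$$\left|x^T(EY)x'-\Delta\,(\mathbf 1_S^Tx)(\mathbf 1_S^Tx')\right|\le s_1|y_{11}|+s_2|y_{22}|\le4\le tn.$$

Add the two errors and multiply by $4\kappa^2$. □

PROOF OF THEOREM 2. (b) Let $h_u=\mu_u(\mathbf 1_S(u)-\mu(S)/n)$, so that $\|h\|_1=2bn$. By the triangle inequality and (1),

$$\|g-h\|_1=\sum_{u,u'}F^+_{uu'}d_S(u,u')\le\frac{2\Phi(S)}{\Lambda_r}\,bn\le\frac\delta2\,bn.$$

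In particular, $\|g\|_1\ge bn$. Apply Lemma 4 with $t=c_0\delta\gamma/288$, and put $\eta=c_0\delta/4$. The assumption on $\gamma$ gives

$$\|W-\Delta gg^T\|_{\infty\to1}\le\eta|\Delta|(bn)^2\le\eta|\Delta|\,\|g\|_1^2.$$

The sign vectors found by the algorithm of [2] therefore satisfy

$$|g^Tz|\,|g^Tz'|\ge\big(c_0(1-\eta)-\eta\big)\|g\|_1^2\ge\frac{c_0}2\|g\|_1^2.$$

Hence $|g^Tz|\ge c_0bn/2$. With $\alpha=\Delta\,g^Tz$, we obtain

$$\|Wz/\alpha-h\|_1\le\frac{2\eta}{c_0}\,bn+\frac\delta2\,bn=\delta bn.$$

Replace $\hat S$ by its complement if $\alpha<0$. Each misplaced object $u\in S_i$ contributes at least $|h_u|=bn\,\mu_u/\mu(S_i)$ to the left side. Thus $\operatorname{err}(\hat S)\le\delta$. The sufficient condition in terms of $\phi_r$ follows from Lemma 1(b).

(a) For every $2\le r\le n/\kappa$, compute the cut of Lemma 1(a), and run *SpreadFilter* followed by *Improve*. Also run the $O(\sqrt{\log n})$-approximation of Section A.1. Return the best cut found.

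We have $|\Delta|\le6\|Y\|/s$ and $b\le\min(\kappa s/n,1/4)$. Hence $\gamma\le6b/\kappa$, and so $\kappa\le2/\gamma$.

Let $C_4$ be a large constant. If $n<(C_4/\gamma)^8$, the $O(\sqrt{\log n})$-approximation already suffices.

Otherwise take $\delta=1/2$ and the smallest integer $r$ that meets the lower bound in (b). Then $r\le n/\kappa$, $\log r=O(\log(2/\gamma))$, and $\gamma^4n\ge C_4^4\sqrt n$. If $\Phi(S)\le\Lambda_r/8$, part (b) and (3) give a cut with $\Phi(T)\le2\Phi(S)$. If not, Lemma 1(a) gives $\Phi(T)\le8C\sqrt{\log r}\,\Phi(S)$. In each case the failure probability is $O(e^{-\sqrt n})$. □
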